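# What a Self-Determined Chain of Thought Reveals about Ability: Exact Information Bounds for Latency-Response Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint models of response accuracy and chain-of-thought (CoT) length, such as the Latency-Response Theory (LaRT) model, estimate the ability of a large language model (LLM) more precisely than item response theory (IRT). However, an LLM chooses its own length, and it can pad its reasoning once length affects its score. We determine how much precision survives. For a class of models containing LaRT and its cross-loading and mixture extensions, the optimal asymptotic variance over all evaluation procedures is $1/\mathcal I^*$. Here $\mathcal I^*$ is the squared norm of the projection of the Fisher score onto the cone of proper scoring rules. To first order, therefore, a CoT is informative only through the LLM's confidence that its answer is correct. An explicit estimator attains the bound, and no manipulation can raise it by more than a vanishing fraction of a standard error. For LaRT we also determine the optimal precision up to an additive $o(1)$. The contribution $1/(1-\rho^2)$ of the ability–speed correlation becomes $1/(1-\max(\rho,0)^2)$. The gain over IRT thus disappears when abler models reason longer, which is the pattern reported on real benchmarks.

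## 1 Introduction

The evaluation of large language models increasingly draws on how an answer was produced as well as on whether it is correct. Xu, Liu, Wang and Gu (2025) proposed the LaRT model, which combines a probit IRT model with a log-normal model for CoT length. It follows the hierarchical framework of van der Linden (2007) and links latent ability to latent speed through a correlation $\rho$. In their precision formula, the prior contributes $1/(1-\rho^2)$ under LaRT and $1$ under IRT.

Psychometrics has pursued such gains for a long time. Response times have been used as collateral information (van der Linden, Klein Entink and Fox, 2010), as direct indicators of ability (Bolsinova and Tijmstra, 2018), and as markers of guessing (Wang and Xu, 2015). Zhang et al. (2023) use the entire response process.

These analyses hold the distribution of the process data fixed when the scoring rule changes. Yet Xu et al. stress that an LLM decides its own reasoning length, and altering a CoT is already known to mislead automated judges (Khalifa et al., 2026). It is easy to see that a particular estimator can be manipulated. The harder question is whether some other procedure can keep the gain, perhaps by selecting items adaptively, checking consistency, or penalizing unusual patterns. An answer requires a counterpart of Fisher information for a subject who responds to the estimator.

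Related questions have been studied in economics and machine learning. Hardt et al. (2016), Frankel and Kartik (2022) and Ball (2025) design rules for features that can be distorted at a cost. The preprint *Capping Untrusted Evidence* (arXiv:2612.49302) finds the Bayes rule for combining a trusted signal with one that some agents manipulate freely. Deb and Stewart (2018) and Deb, Pai and Said (2018) design tests for binary decisions about strategic agents, and Yang (2021) gives a correlation condition under which an additional screening instrument is useless. Proper scoring rules for test items go back to de Finetti (1965), and Li et al. (2022) optimize such rules to reward effort. To our knowledge, this literature contains no sharp efficiency bound for ability estimation over all adaptive procedures.

We obtain three results. *First*, we prove such a bound and construct an estimator that attains it (Theorems 1 and 2). The bound does not involve the distribution of CoT length. The option to lengthen a response already does as much damage as complete control of its text.

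*Second*, we find the exact second-order value of the population relationship between ability and speed (Theorem 3). It is given by an isotonic regression of the prior score, and it vanishes whenever abler LLMs are stochastically slower.

*Third*, we characterize when a first-order gain over IRT remains (Proposition 1). There is none under conditional independence, very little under moderate Gaussian dependence, and an arbitrarily large one under guessing.

Section 2 describes the motivating problem, Section 3 the model, and Section 4 the estimator. Section 5 states the theoretical results, Section 6 applies them to specific models, and Section 7 concludes. Proofs are in the appendices.

## 2 Motivating Example and Evaluation Desiderata

Xu et al. (2025) estimate a strongly negative $\rho$ on each of MATH500, AMC23, AIME24 and AIME25. On a long benchmark the speed $\tau$ is nearly known, so LaRT in effect gives ability the prior $N(\rho\tau,1-\rho^2)$. Filler text that lowers the apparent speed by $c$ raises this prior mean by $|\rho|c$ without changing any answer.

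We therefore ask two things of an evaluation procedure.

1. **Validity under padding.** Its guarantees should hold when developers respond to the published rule.
2. **Item efficiency.** Subject to this, it should use as few items as possible.

## 3 Latency-Response Models with Self-Determined Length

### 3.1 Notation

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $x_+=\max(x,0)$. A dot denotes differentiation in $\theta$. Inner products and norms are those of $L^2$ under the distribution being considered.

### 3.2 The Framework

A calibrated bank has finitely many kinds of items $k\in\mathcal B$, with an unlimited supply of each. An LLM has traits $\xi=(\theta,\tau)\in\Theta\times\mathbb R$, where $\Theta$ is an interval. Independently on each item of kind $k$,

$$
\begin{aligned}
Z&\sim f_{k,\theta},\\
R\mid Z&\sim\mathrm{Bernoulli}(p),\qquad p=p_{k,\theta}(Z)\in(0,1),\\
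X&=h_{k,\theta}(Z)-\varphi_k\tau+\sqrt{\lambda_k}\,e .
\end{aligned}\tag{1}
$$

Here $e\sim N(0,1)$ is independent of $(Z,R)$, and $\varphi_k,\lambda_k>0$. The variable $R$ indicates a correct answer, and $X$ is the logarithm of the unpadded CoT length. The state $Z$, in a standard Borel space, is what the LLM privately learns during its attempt. We call $p$ its *confidence*.

LaRT is the case where $Z$ is constant, $p=\Phi(a_k\theta+b_k)$ and $h=\omega_k$. Dependence of $h$ on $\theta$ gives cross-loadings. Dependence on $Z$ gives mixtures and conditional dependence between length and correctness.

Let $Q_{k,\xi}$ be the law of $(Z,X,R)$. Its scores are

$$
\ell_\theta=\ell^\circ+\frac{\dot h\,e}{\sqrt\lambda},\qquad
\ell_\tau=-\frac{\varphi e}{\sqrt\lambda},\qquad\text{where}\quad
\ell^\circ=\frac{\dot f}{f}+\frac{\dot p\,(R-p)}{p(1-p)} .
$$

**Assumption 1.** For each $k$, the density $f$ is positive, and $f,p,h$ are continuously differentiable in $\theta$ for every $z$. The information $\|\ell_\theta\|^2$ is finite and continuous in $\theta$. The map $\xi'\mapsto dQ_{k,\xi'}/dQ_{k,\xi}$ is differentiable at $\xi$ in $L^2(Q_{k,\xi})$, and $\chi^2(Q_{k,\xi'}\|Q_{k,\xi})=O(|\xi'-\xi|^2)$ locally uniformly.

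**Assumption 2.** The interval $\Theta$ is compact, and the accuracy $\bar p(\theta)=E_\theta R$ of some kind of item has derivative at least $c>0$ on $\Theta$.

An *evaluation rule* is announced in advance and administers $J$ items. On each item the developer sees $(k,Z,X)$ and displays any log-length at least $X$, together with any message. The evaluator sees the display and $R$. The rule may randomize, choose items adaptively, give feedback, and exchange messages at any time. It ends with a score $\hat\theta$.

A developer's *strategy* may be randomized and may depend on everything it has seen. It does not change the answers.

**Definition 1.** An *$\varepsilon$-equilibrium* is an evaluation rule together with a strategy for each $\xi$, measurable in $\xi$, such that no $\xi$ can raise its expected score by more than $\varepsilon$ by changing strategy. It is *exact* if $\varepsilon=0$.

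## 4 Estimation Algorithm

A convex polynomial $G$ on $[0,1]$ defines the proper scoring rule (Savage, 1971)

$$S_G(q,r)=G(q)+G'(q)(r-q).$$

When $R\sim\mathrm{Bernoulli}(p)$, the report $q=p$ maximizes $ES_G(q,R)$. The truthful score $S_G=S_G(p,R)$ has mean and variance

$$
V_{k,G}(\theta)=E\,G(p),\qquad
\sigma^2_{k,G}(\theta)=\operatorname{Var}G(p)+E\big[p(1-p)G'(p)^2\big].
$$

**Definition 2.** With the convention $0/0=0$, the *strategic information* is

$$
\mathcal I^*(\theta)=\max_k\mathcal I_k^*(\theta),\qquad
\mathcal I_k^*(\theta)=\sup_{G\text{ convex}}\frac{\dot V_{k,G}(\theta)_+^2}{\sigma^2_{k,G}(\theta)}. \tag{2}
$$

Let $G_1(q)=q$, and let $G_2,G_3,\dots$ enumerate the polynomials with rational coefficients and $G''>0$ on $[0,1]$.

**Algorithm 1.** The inputs are $J$ and an integer $n\ge2$.

1. Administer $\lceil J/n\rceil$ items of the kind in Assumption 2. Choose $\tilde\theta\in\Theta$ so that $\bar p(\tilde\theta)$ is closest to the observed accuracy.
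2. Choose $k\in\mathcal B$ and $G\in\{G_1,\dots,G_n\}$ to maximize $\dot V_{k,G}(\tilde\theta)_+^2/(\sigma_{k,G}^2(\tilde\theta)+1/n)$.
3. Administer the remaining $J'$ items from kind $k$, and request a probability $q_j$ with each answer.
4. Return
$$\hat\theta=\tilde\theta+\frac{J'^{-1}\sum_jS_G(q_j,R_j)-V_{k,G}(\tilde\theta)}{\dot V_{k,G}(\tilde\theta)}.$$

The message in step 3 is only a convenience. The evaluator could read $q_j$ from the fractional part of the displayed log-length, since padding can produce any fractional part.

## 5 Theoretical Results

### 5.1 The Efficiency Bound

**Theorem 1.** *Suppose Assumption 1 holds and $\xi$ has a continuous density $\nu$. Every sequence of $\varepsilon_J$-equilibria with $\varepsilon_J=o(J^{-1/2})$ satisfies*

$$\liminf_{J\to\infty}J\,E(\hat\theta-\theta)^2\ \ge\ E_\nu\big[1/\mathcal I^*(\theta)\big].$$

The density $\nu$ may be concentrated on an arbitrarily small neighborhood, so the bound is local.

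**Theorem 2.** *Under Assumptions 1 and 2, there is a sequence $n_J\to\infty$ for which Algorithm 1 has the following properties.*

*(a) Reporting $q_j=p_j$ is optimal for every $\xi$. All optimal strategies give the same score $\hat\theta^\circ$ almost surely.*

*(b) For every $\xi$,*
$$\sqrt J(\hat\theta^\circ-\theta)\Rightarrow N\big(0,1/\mathcal I^*(\theta)\big),\qquad JE_\xi(\hat\theta^\circ-\theta)^2\to1/\mathcal I^*(\theta).$$
*The last sequence is bounded uniformly in $\xi$.*

*(c) For large $J$, every strategy satisfies, on the same realized attempts,*
$$P_\xi\big(\hat\theta>\hat\theta^\circ+t\log J/J\big)\le e^{-t}\qquad(t>0).$$
*The normal limit in (b) holds in every $o(J^{-1/2})$-equilibrium.*

Together, the theorems show that the smallest equilibrium risk is $(E_\nu[1/\mathcal I^*]+o(1))/J$. Formula (2) does not involve $h$, $\varphi$ or $\lambda$. Both proofs remain valid if the developer may also shorten its display. The tail bound in (c) does not depend on what the developer is trying to maximize.

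The lower bound works by imitation. A slightly less able but faster LLM has spare tokens. It can use them to reproduce the lengths of an abler LLM and to misrepresent its private state. It cannot change how often it is correct, so only claims about correctness can be checked.

The tolerance in Theorem 1 has the right order. Suppose Assumption 2 holds and $\sqrt J\varepsilon_J\to\infty$. Ask the developer to declare an ability $d$, and return $d-c^{-1}(\bar p(d)-\bar R-c\varepsilon_J/2)_+$, where $\bar R$ is the observed accuracy. By Jensen's inequality, no declaration earns more than $\theta+\varepsilon_J/2$ in expectation. A truthful declaration has mean squared error $o(1/J)$, and so it is an $\varepsilon_J$-equilibrium for large $J$.

We next describe $\mathcal I^*$. Fix $k$ and $\theta$, and let $\mathcal P$ be the $L^2$ closure of the convex cone $\{S_G\}$. With $\bar p=Ep$, the IRT score is $\ell^R=\dot{\bar p}\,(R-\bar p)/(\bar p(1-\bar p))$, and the IRT information is $\mathcal I_k^{\rm IRT}=\|\ell^R\|^2$.

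**Proposition 1.** *Let Assumption 1 hold.*

*(a) $\mathcal I_k^*$ is the squared norm of the projection of $\ell^\circ$ onto $\mathcal P$. It also equals the minimum of*
$$E\Big[u(p)^2+\frac{v(p)^2}{p(1-p)}\Big]$$
*over functions $u,v$ such that $\dot V_{k,G}\le E[u(p)G(p)+v(p)G'(p)]$ for all convex polynomials $G$.*

*(b) We have $\mathcal I_k^*\ge\mathcal I_k^{\rm IRT}$. The inequality is strict if and only if, for some $t\in(0,1)$,*
$$E\big[(R-t)\mathbf 1\{p>t\}(\ell^\circ-\ell^R)\big]>0 .$$

In (a), $u$ reweights the confidence distribution and $v$ moves it. With equality constraints, this is the form of the squared speed in the Hellinger–Kantorovich geometry of unbalanced transport (Liero, Mielke and Savaré, 2018). The inequality reflects the developer's freedom to discard information. Part (b) says that a gain exists exactly when some abstention option, with partial credit $t$, usefully supplements accuracy.

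### 5.2 The Value of the Ability–Speed Correlation

LaRT's gain is a bounded addition to a precision of order $J$, so it requires a finer analysis. In this subsection $\Theta=\mathbb R$. The bank consists of LaRT items with fixed $a>0,\omega,\varphi,\lambda$ and arbitrary difficulty $b$. The largest response information available from $J$ items is then

$$I_J=2a^2J/\pi .$$

**Assumption 3.** The density $\nu$ of $\xi$ is positive, and $\theta$ has moments of all orders. As $\delta\to0$, the quotient $\delta^{-1}\{\nu(\theta+\delta,\tau)/\nu(\theta,\tau)-1\}$ converges in $L^2(\nu)$ to a limit $\ell_\nu$.

Let $\mathcal M\subset L^2(\nu)$ be the closed convex cone generated by functions that are nondecreasing in $\tau$. Let $\mathcal J_\uparrow$ be the squared norm of the projection of $\ell_\nu$ onto $\mathcal M$. Finally, let $r_J$ be the infimum of $E(\hat\theta-\theta)^2$ over exact equilibria.

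**Theorem 3.** *Under Assumption 3, $1/r_J\le I_J+\mathcal J_\uparrow$ for every $J$, and*

$$1/r_J=I_J+\mathcal J_\uparrow+o(1).$$

*If the law of $\tau$ given $\theta$ is stochastically nonincreasing in $\theta$, rules that ignore length attain this expansion. For LaRT's bivariate normal prior,*

$$\frac1{r_J}=I_J+\frac1{1-\rho_+^2}+o(1). \tag{3}$$

Equation (3) is the equilibrium counterpart of the precision formula of Xu et al. (2025), with $\rho$ replaced by its positive part. The gain is fully retained when abler LLMs are faster, and it is fully lost when they are slower. The loss does not depend on developers knowing their own traits.

**Proposition 2.** *Take LaRT's prior with $\rho\le0$. Suppose the developer initially observes either nothing or $\xi$ plus independent noise of arbitrary distribution, and maximizes its expected score. Then $E(\hat\theta-\theta)^2\ge1/(I_J+1)$ for every rule and every $J$.*

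## 6 Applications to Latency-Response Models

Assumption 1 holds in each example below when $\dot h$ is bounded.

### 6.1 Conditional Independence and Cross-Loadings

If $p$ does not depend on $Z$, then (2) gives $\mathcal I_k^*=\dot p^2/(p(1-p))=\mathcal I_k^{\rm IRT}$. This holds however strongly length depends on ability. For example, take $h=\omega_k+\gamma_k\theta$ and two kinds of items with different ratios $\gamma_k/\varphi_k$. Without padding, the information about $\theta$ tends to infinity as the $\lambda_k$ tend to zero. With padding it equals that of IRT.

### 6.2 Gaussian Conditional Dependence

Residual dependence between accuracy and time has been modeled by Meng, Tao and Chang (2015), among others. Suppose that $Z\sim N(0,1)$ has correlation $\kappa\in(-1,1)$ with the probit noise, so that

$$p=\Phi\big((a\theta+b+\kappa Z)/\sqrt{1-\kappa^2}\big).$$

Length may depend on $Z$ in any way. Appendix E shows that, for all $b$,

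$$
\frac{a^2}{\mathcal I_k^*}\ge\kappa^2+\frac\pi2\sqrt{(1-\kappa^2)\big(1-(4/\pi-1)\kappa^2\big)} . \tag{4}
$$

Relative to IRT with optimally targeted items, the gain in information is at most 0.5% for $|\kappa|\le0.5$ and at most 2.5% for $|\kappa|\le0.7$.

### 6.3 Mixtures of Solving and Guessing

Xu et al. (2025) suggest extending LaRT along the lines of Wang and Xu (2015). In the simplest version, the LLM solves an item with probability $F=\Phi(a\theta+b)$, where $a>0$, and guesses otherwise. It knows which has occurred. Its success probabilities in the two states are $p_1>p_0$. Put $\Delta=p_1-p_0$.

Normalize $G(p_1)-G(p_0)=\Delta$ in (2). Convexity forces $G'(p_1)\ge1$. The values $G'(p_1)=1$ and $G'(p_0)=0$ can be approached simultaneously. Hence

$$
\mathcal I_k^*=\frac{\dot F^2\Delta^2}{F(1-F)\Delta^2+Fp_1(1-p_1)} .
$$

The IRT information has the additional term $(1-F)p_0(1-p_0)$ in its denominator, so $\mathcal I_k^*/\mathcal I_k^{\rm IRT}\to\infty$ as $F\to0$. Guessing noise can be removed, whereas slipping noise cannot. The limiting rule awards $p_0$ for an admitted guess and $R$ otherwise. This is classical formula scoring (Lord, 1975).

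## 7 Discussion

We have determined the information that an LLM's response process carries when the LLM can pad its reasoning. For leaderboards, the results favor eliciting confidence over rewarding length. They do not question the use of LaRT on models whose behavior does not respond to the score.

Our conclusions assume calibrated items, costless padding, and developers who maximize their expected score. The first-order gains also require the confidence distribution to be determined by ability, as in (1).

Three questions remain. The first is how the bounds change when tokens are costly. The second concerns graders that verify intermediate steps. The third is to let the developer stop reasoning early, which changes the answer as well as its presentation.

## Appendix A. The Cone of Proper Scores

We use three standard facts about the projection $\Pi$ onto a closed convex cone $\mathcal C$ in a Hilbert space.

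- The projection is characterized by $\Pi\ell\in\mathcal C$, $\langle\Pi\ell,\ell-\Pi\ell\rangle=0$, and $\langle\psi,\ell-\Pi\ell\rangle\le0$ for all $\psi\in\mathcal C$.
- Its norm is $\|\Pi\ell\|=\max\{\langle\psi,\ell\rangle:\psi\in\mathcal C,\ \|\psi\|\le1\}$.
- If $\mathcal C$ is the polar of a convex cone $\mathcal U$, then $\|\Pi\ell\|=\operatorname{dist}(\ell,\mathcal U)$.

### A.1 Auxiliary Results

Fix $k$. The vector $\sqrt f\,\big(\dot f/f,\ \dot p/\sqrt{p(1-p)},\ \dot h/\sqrt\lambda\big)$ is pointwise continuous in $\theta$ and has continuous $L^2$ norm. It is therefore continuous in $L^2$. It follows that $V_{k,G}$ is continuously differentiable, $\sigma_{k,G}^2$ is continuous, and

$$\dot V_{k,G}=E\big[G(p)\dot f/f+G'(p)\dot p\big]=\langle S_G,\ell^\circ\rangle .$$

The cone $\mathcal P$ contains all constants, and $E\ell^\circ=0$. Hence

$$\sqrt{\mathcal I_k^*}=\max\{\langle S,\ell^\circ\rangle:S\in\mathcal P,\ \|S\|\le1\}. \tag{S.1}$$

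**Lemma 1.** *Let $G:[0,1]\to(-\infty,\infty]$ be convex, and let $D(p)$ be almost surely a subgradient of $G$ at $p$. If $S=G(p)+D(p)(R-p)$ is square integrable, then it is an $L^2$ limit of scores $S_{G_i}$.*

*Proof.* Let $T$ be a set of full probability on which $D$ is a subgradient. For $t\in T$, put $S(t,r)=G(t)+D(t)(r-t)$. If $t<t'$, the affine function $S(t',\cdot)-S(t,\cdot)$ is nonpositive at $t$ and nonnegative at $t'$. Thus $S(t,0)$ and $S(t,1)$ are monotone in $t$.

Clip $p$ to increasing closed intervals that have endpoints in $T$, contain a fixed $t_0\in T$, and exhaust $T$. By monotonicity, the clipped scores differ from $S(t_0,R)$ by at most $|S-S(t_0,R)|$. They therefore converge to $S$ in $L^2$. So we may assume that $D$ is bounded and nondecreasing on $[0,1]$, and that $G(t)=G(0)+\int_0^tD$.

Interpolate $D$ linearly on finite sets that increase to a countable dense set containing $0$, $1$ and all discontinuities of $D$. The interpolants converge to $D$ boundedly at every point. Each interpolant is a uniform limit of rational polynomials with positive derivative: take its Bernstein polynomials, add a small multiple of $t$, and perturb the coefficients. Integration and dominated convergence finish the proof. ∎

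### A.2 Proof of Proposition 1

Let $\Pi$ be the projection onto $\mathcal P$. The first claim of (a) is (S.1).

Every square-integrable function of $(p,R)$ has the form $g=u(p)+v(p)(R-p)/(p(1-p))$. The objective in (a) is $\|g\|^2$, and the constraint says that $\langle S,\ell^\circ\rangle\le\langle S,g\rangle$ for all $S\in\mathcal P$. Taking $S=\Pi\ell^\circ$ gives $\|g\|\ge\|\Pi\ell^\circ\|$. The choice $g=\Pi\ell^\circ$ is feasible, which proves (a).

For (b), note that $\ell^R$ is the projection of $\ell^\circ$ onto the affine functions of $R$. These form a linear subspace of $\mathcal P$. Thus $\|\Pi\ell^\circ\|\ge\|\ell^R\|$, with equality exactly when $\Pi\ell^\circ=\ell^R$. Equivalently, $\langle S,\ell^\circ-\ell^R\rangle\le0$ for all $S\in\mathcal P$. Integration by parts gives the representation of Schervish (1989),

$$S_G=G(0)+G'(0)R+\int_0^1(R-t)\mathbf 1\{p>t\}\,G''(t)\,dt .$$

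Each function $(R-t)\mathbf 1\{p>t\}$ belongs to $\mathcal P$ by Lemma 1. It is therefore necessary and sufficient to check the inequality on these functions. ∎

## Appendix B. Proof of the Efficiency Bound

Write $\mu(\xi)$ and $s(\xi)$ for the equilibrium mean and standard deviation of $\hat\theta$.

Suppose a developer with traits $\xi'$ replaces each $(Z,X)$ by a fictitious pair $(\tilde Z,\tilde X)$ with $\tilde X\ge X$, and then follows the strategy of $\xi$. This is feasible. Let $\tilde Q_k$ be the law of $(\tilde Z,\tilde X,R)$, and let $\chi^2=\max_k\chi^2(\tilde Q_k\|Q_{k,\xi})$.

Relative to the equilibrium play of $\xi$, the fictitious play has likelihood ratio $\prod_jd\tilde Q_{k_j}/dQ_{k_j,\xi}$. By successive conditioning, its second moment is at most $(1+\chi^2)^J$, even when items are chosen adaptively. The Cauchy–Schwarz inequality and Definition 1 give

$$\mu(\xi)-\mu(\xi')\le\varepsilon_J+s(\xi)\sqrt{(1+\chi^2)^J-1}. \tag{S.2}$$

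This is a one-sided Hammersley–Chapman–Robbins inequality. The main task is to find the best imitation.

### B.1 Auxiliary Lemmas

Fix $k$ and an interior point $\xi$. Write $W=(Z,X)$, and let $P(r\mid w)$ be the conditional law of $R$ under $\xi$.

Define a Markov kernel $N(w,dw')$ as follows. With probability $1/2$ it draws an independent copy of $W$ under $\xi$. With probability $1/2$ it keeps $Z$ and redraws $X$ from its conditional law under $\xi$. The resulting pair $(W,W')$ is exchangeable.

For $\psi\in L^2(Q_{k,\xi})$, put $L_w(t)=(1-t)\psi(w,0)+t\psi(w,1)$. With $p$ denoting the confidence at $W$, define

$$\mathcal K=\big\{\psi:\ L_W(p)\ge L_{W'}(p)\text{ almost surely on }\{X\le X'\}\big\}.$$

For $M\ge0$, let

$$F_{k,M}=\sup\{\langle\psi,\ell_\theta-M\ell_\tau\rangle:\psi\in\mathcal K,\ \|\psi\|\le1\}.$$

**Lemma 2.** *The set $\mathcal K$ is a closed convex cone. For every $\eta>0$ and all small $\delta>0$, a developer with traits $(\theta-\delta,\tau+M\delta)$ has an imitation with $\chi^2(\tilde Q_k\|Q_{k,\xi})\le\delta^2(F_{k,M}^2+\eta)$.*

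*Proof.* Consider bounded measurable functions $A(w,w')\ge0$ that vanish unless $x\le x'$ and $p(w')$ lies in some compact subset of $(0,1)$. The developer draws $W'\sim N(W,\cdot)$ and replaces $W$ by $W'$ with probability $\delta A(W,W')$.

Suppose the true law has density $\varrho$ relative to $Q_{k,\xi}$. By exchangeability, the fictitious law has density $\varrho+\delta T_A\varrho$, where

$$
(T_A\varrho)(w,r)=\int N(w,dw')\Big[A(w',w)\frac{P(r\mid w')}{P(r\mid w)}\varrho(w',r)-A(w,w')\varrho(w,r)\Big].
$$

The operator $T_A$ is bounded on $L^2$, by the support condition on $A$ and Jensen's inequality. By Assumption 1, the fictitious density is therefore

$$1-\delta(\ell_\theta-M\ell_\tau-T_A1)+o(\delta)\quad\text{in }L^2 .$$

Exchangeability also gives

$$\langle\psi,T_A1\rangle=E\big[A(W,W')\{L_{W'}(p)-L_W(p)\}\big].$$

Hence $\mathcal K$ is the polar of the convex cone $\{T_A1\}$. It follows that $\inf_A\|\ell_\theta-M\ell_\tau-T_A1\|=F_{k,M}$. ∎

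**Lemma 3.** *We have $F_{k,M}\le\|\ell_\theta\|$. For almost every $\theta$ and every $\tau$, $\lim_{M\to\infty}F_{k,M}^2\le\mathcal I_k^*(\theta)$.*

*Proof.* **Step 1: removing length.** For $\psi\in\mathcal K$, put $\Gamma(W)=L_W(p)=E[\psi\mid W]$. Apply the inequality defining $\mathcal K$ to the pair with the same $Z$ and independent residuals $e,e'$. This gives

$$2E[\Gamma e]=E\big[(\Gamma(W)-\Gamma(W'))(e-e')\big]\le0 .$$

Thus $\langle\psi,\ell_\tau\rangle\ge0$, with equality only if $\Gamma$ is almost surely a function of $Z$. In particular, $F_{k,M}$ is nonincreasing in $M$ and at most $\|\ell_\theta\|$.

Let $\psi_M$ attain $F_{k,M}$. Since $F_{k,M}\ge0$, we have $0\le\langle\psi_M,\ell_\tau\rangle\le\|\ell_\theta\|/M$. A weak subsequential limit $\psi$ lies in $\mathcal K$ and satisfies

$$\|\psi\|\le1,\qquad\langle\psi,\ell_\tau\rangle=0,\qquad\lim_MF_{k,M}\le\langle\psi,\ell_\theta\rangle .$$

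For this $\psi$, the function $\Gamma$ depends only on $Z$. Hence $\langle\psi,\ell_\theta\rangle=\langle\psi,\ell^\circ\rangle$.

**Step 2: convexity.** Now let $W$ and $W'$ be independent. Neither side of $\Gamma(Z)\ge L_{W'}(p)$ involves $X$, and $P(X\le X'\mid Z,W')>0$. So this inequality holds almost surely without the restriction $X\le X'$.

Let $\mathcal S\subset\mathbb R^2$ be the support of $(\psi(W,0),\psi(W,1))$, and define the convex function

$$G(t)=\sup_{(s_0,s_1)\in\mathcal S}\{(1-t)s_0+ts_1\}.$$

By Fubini's theorem and continuity in $(s_0,s_1)$, we have $\Gamma\ge G(p)$ almost surely. Also $L_W\le G$ almost surely. Therefore

$$\psi=G(p)+D(W)(R-p),$$

where $D(W)=\psi(W,1)-\psi(W,0)$ is a subgradient of $G$ at $p$.

**Step 3: ties.** Put $\bar D(p)=E[D(W)\mid p]$, which is again a subgradient. Let $\bar\psi=G(p)+\bar D(p)(R-p)$. Then $\|\bar\psi\|\le1$, and $\bar\psi\in\mathcal P$ by Lemma 1.

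A convex function has more than one subgradient at only countably many points. Hence $D(W)=\bar D(p)$ almost surely outside the atoms of $p$.

For fixed $z,z'$, the zeros of $\theta\mapsto p_\theta(z)-p_\theta(z')$ with nonzero derivative are isolated, and so countable. By Fubini's theorem, for almost every $\theta$ the derivative $\dot p$ is almost surely constant on each atom of $p$. For such $\theta$,

$$\langle\psi-\bar\psi,\ell^\circ\rangle=E\big[(D(W)-\bar D(p))\,\dot p\big]=0 .$$

Equation (S.1) now gives $\langle\psi,\ell^\circ\rangle\le\sqrt{\mathcal I_k^*}$. ∎

### B.2 Proof of Theorem 1

We average (S.2) in the manner of the van Trees inequality (Gill and Levit, 1995). Pass to a subsequence along which $JE(\hat\theta-\theta)^2$ converges to its lower limit $\mathcal R$. We may assume $\mathcal R<\infty$.

Let $g\ge0$ be smooth, with compact support in the interior of $\{\nu>0\}$. Fix $M$ and $t\in(0,1]$. Put $\mathbf v=(1,-M)$ and $\delta=t/\sqrt J$, and define the measurable function

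$$c_J(\xi)=\big(\mu(\xi)-\mu(\xi-\delta\mathbf v)-\varepsilon_J\big)_+\big/s(\xi),$$

again with $0/0=0$.

Apply (S.2) with no replacement of $(Z,X)$. By Assumption 1, $c_J$ is then uniformly bounded on the support of $g$ for large $J$. Applying (S.2) with the imitations of Lemma 2 instead gives

$$\bar c_{M,t}(\xi)^2:=\limsup_Jc_J(\xi)^2\le\exp\big(t^2\max_kF_{k,M}^2\big)-1. \tag{S.3}$$

Put $\beta=\mu-\theta$. Integrate the definition of $c_J$ against $g$ and use the Cauchy–Schwarz inequality to obtain

$$
\delta\int g+\int\beta(\xi)\{g(\xi)-g(\xi+\delta\mathbf v)\}\,d\xi
\le\varepsilon_J\int g+\Big(E(\hat\theta-\theta)^2\int\frac{g^2c_J^2}{\nu}\Big)^{1/2}.
$$

The second term on the left is $o(\delta)$, because $\|\beta\|_{L^2(\nu)}\to0$ and $\nu$ is bounded below near the support of $g$. Divide by $\delta$ and apply the reverse Fatou lemma. Since $\varepsilon_J=o(\delta)$,

$$\Big(\int g\Big)^2\le\mathcal R\int\frac{g^2\,\bar c_{M,t}^2}{t^2\,\nu}.$$

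By (S.3) and Lemma 3, $\bar c_{M,t}^2/t^2$ is bounded on the support of $g$, uniformly in $M$ and $t$. Let $t\to0$ and then $M\to\infty$ along sequences. Two more applications of the reverse Fatou lemma give

$$\Big(\int g\Big)^2\le\mathcal R\int g^2\,\mathcal I^*/\nu .$$

The function $\mathcal I^*$ is measurable and locally bounded. By mollification, the inequality extends to $g=\nu\mathbf 1_C/(\mathcal I^*+\eta)$, for $\eta>0$ and compact $C$ in the interior of $\{\nu>0\}$. For this choice $\int g^2\mathcal I^*/\nu\le\int g$, so $\mathcal R\ge\int g$. Let $C$ increase and $\eta\downarrow0$. ∎

## Appendix C. Proof of Theorem 2

Let $\mathcal I_n(\theta)$ be the maximum in step 2 of the algorithm, evaluated at $\theta$. It is continuous, and it increases to $\mathcal I^*(\theta)$ by Lemma 1 and (S.1). The choice $G_1$ shows that $\mathcal I_n\ge c^2$. The selected pair therefore has $\dot V(\tilde\theta)\ge c/\sqrt n$. Consequently $|S_G|/\dot V(\tilde\theta)$ and $\max G''/\dot V(\tilde\theta)$ are bounded by a constant $C_n$.

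**(a)** The developer cannot affect $\tilde\theta$, $k$ or $G$. The score is a positive multiple of $\sum_jS_G(q_j,R_j)$ plus terms outside its control. Given the developer's information when it reports, $R_j$ is Bernoulli$(p_j)$. If $G$ is strictly convex, the only optimal report is $p_j$. If $G=G_1$, reports have no effect.

**(b)** Let $\bar S$ be the average truthful score. Then

$$
\hat\theta^\circ-\theta=\frac{\bar S-V(\theta)}{\dot V(\tilde\theta)}
+\frac{V(\theta)-V(\tilde\theta)-\dot V(\tilde\theta)(\theta-\tilde\theta)}{\dot V(\tilde\theta)} .
$$

First fix $n$. All estimates in this paragraph and the next are uniform in $\theta$. We have $E|\tilde\theta-\theta|^4=O(J^{-2})$, and the finitely many functions $\dot V$ are uniformly continuous. The second term therefore has mean square $o(1/J)$.

Given the first stage, the first term is an average of $J'$ independent centered variables. They are bounded by $2C_n$ and have variance $\gamma=\sigma^2(\theta)/\dot V(\tilde\theta)^2$. By uniform continuity, $\gamma$ differs by $o(1)$ in $L^1$ from each of $\sigma^2(\tilde\theta)/\dot V(\tilde\theta)^2$ and, on an event of probability tending to one, $\sigma^2(\theta)/\dot V(\theta)^2$. The former is at most $1/\mathcal I_n(\tilde\theta)$, and the latter is at least $1/\mathcal I^*(\theta)$. Hence

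$$E\operatorname{dist}\big(\gamma,\ [1/\mathcal I^*(\theta),\,1/\mathcal I_n(\theta)]\big)\to0 .$$

Now let $n_J\to\infty$ so slowly that these uniform errors still vanish and $C_{n_J}\le\log J$. Then $J'/J\to1$, and $\gamma\to1/\mathcal I^*(\theta)$ in $L^1$ for each $\theta$. This gives the limit of the mean squared error. The conditional Lindeberg theorem gives normality, and $\mathcal I_n\ge c^2$ gives the uniform bound.

**(c)** We use the standard exponential supermartingale argument for proper losses. We may assume $H=\max G''>0$. Put $d=G'(q)-G'(p)$. Since $G'$ is nondecreasing and $H$-Lipschitz,

$$S_G(q,R)-S_G(p,R)=d(R-p)-\{G(p)-G(q)-G'(q)(p-q)\}\le d(R-p)-\frac{d^2}{2H}.$$

Hoeffding's lemma gives $E\exp\{(4/H)d(R-p)\}\le\exp(2d^2/H^2)$, conditionally on the past and on $(p,q)$. Multiplying over items yields

$$E\exp\Big(\frac4H\sum_j\{S_G(q_j,R_j)-S_G(p_j,R_j)\}\Big)\le1 .$$

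For large $J$ we have $H/(4J'\dot V(\tilde\theta))\le\log J/J$, so Markov's inequality proves the tail bound. In particular, $E(\hat\theta-\hat\theta^\circ)_+\le\log J/J$.

In an $\varepsilon_J$-equilibrium, $E(\hat\theta-\hat\theta^\circ)\ge-\varepsilon_J$. Thus $E|\hat\theta-\hat\theta^\circ|\le\varepsilon_J+2\log J/J=o(J^{-1/2})$, and the normal limit follows from (b). ∎

## Appendix D. Proofs for the Ability–Speed Correlation

Pólya's (1949) inequality states that $4\Phi(y)(1-\Phi(y))\ge e^{-2y^2/\pi}$. It implies

$$\iota(y):=\frac{\phi(y)^2}{\Phi(y)(1-\Phi(y))}\le\frac2\pi e^{-(1-2/\pi)y^2}. \tag{S.4}$$

Also $|\Phi(y-a\delta)-\Phi(y)|\le a\delta\,\phi(y)e^{a\delta|y|}$. Hence the $\chi^2$ divergence of one response at ability $\theta-\delta$ from one at ability $\theta$ is at most

$$\delta^2\big(2a^2/\pi+o(1)\big)\qquad(\delta\downarrow0), \tag{S.5}$$

uniformly in $\theta$ and $b$.

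### D.1 Proof of Theorem 3

**Lower bound on the risk.** Consider an exact equilibrium with finite risk. A faster LLM of the same ability can imitate a slower one exactly, by adding a constant to $X$. Thus $\mu$ is nondecreasing in $\tau$, and $\beta=\mu-\theta$ belongs to $\mathcal M$.

For fixed $J$, inequalities (S.2) and (S.5) give

$$\mu(\theta,\tau)-\mu(\theta-\delta,\tau)\le\delta\,s(\xi)\big(\sqrt{I_J}+o(1)\big).$$

Integrate against $\nu$, divide by $\delta$, and use Assumption 3. The result is $1-\langle\beta,\ell_\nu\rangle\le\sqrt{I_J}\,\|s\|$. Since $\beta\in\mathcal M$,

$$1\le\sqrt{I_J}\,\|s\|+\sqrt{\mathcal J_\uparrow}\,\|\beta\|\le\Big((I_J+\mathcal J_\uparrow)\,E(\hat\theta-\theta)^2\Big)^{1/2}.$$

**An attaining rule.** Now let $\beta$ be any bounded smooth function that is nondecreasing in $\tau$ and has bounded first and second derivatives. Such functions are dense in $\mathcal M$, by truncation and mollification. Put

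$$u(\theta,\tau)=\theta+\beta(\theta,\tau)/I_J,\qquad K=J^{1/5},\qquad c_0=a\phi(0).$$

The developer declares $d\in[-K,K]$. The evaluator administers $J$ items with $b=-ad$ and gives no feedback. Let $\hat\tau$ be $(\omega-\text{mean displayed log-length})/\varphi$, clipped to $[-K,K]$. Define

$$U_m=\binom Jm^{-1}\sum_{j_1<\dots<j_m}\ \prod_{i=1}^m\big(R_{j_i}-\tfrac12\big),$$

and return

$$\hat\theta=u(d,\hat\tau)+\dot u(d,\hat\tau)\,U_1/c_0-J^{-1/4}U_2-J^{3/4}U_4 .$$

**Incentives.** Put $x=\Phi(a(\theta-d))-\frac12$. Given $\xi$ and $d$, the responses are independent of $\hat\tau$, and $EU_m=x^m$. For $\theta,d\in[-K,K]$,

$$|\theta-d|\le CK|x|,\qquad|\theta-d-x/c_0|\le CK|x|^3 .$$

These bounds follow from Taylor's theorem when $|\theta-d|\le1$. Otherwise they hold because $|x|$ is bounded below. Therefore

$$E[\hat\theta\mid d,\hat\tau]\le u(\theta,\hat\tau)+C\frac{K^2}Jx^2+CK|x|^3-J^{-1/4}x^2-J^{3/4}x^4 .$$

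We have $\frac12J^{-1/4}x^2+J^{3/4}x^4\ge J^{1/4}|x|^3$. So, for large $J$, the right side is below $u(\theta,\hat\tau)$ whenever $d\ne\theta$. The declaration $d=\theta$ earns exactly $u(\theta,\hat\tau)$. Padding can only lower $\hat\tau$. Hence declaring $d=\theta$ and not padding is optimal when $|\theta|\le K$.

The other types also have optimal strategies. All padding can be deferred to the last item, and then both $d$ and $\hat\tau$ are chosen from compact intervals to maximize continuous objectives. The measurable maximum theorem completes the equilibrium.

**Risk.** We have $|\hat\theta|\le CJ$, and $\theta$ has moments of all orders. Types with $|\theta|>K$ therefore contribute $o(J^{-2})$ to the risk.

When $d=\theta$, the $U_m$ are centered and orthogonal, with variances $4^{-m}/\binom Jm$. Thus $U_1/c_0$ has variance $1/I_J$, and the two penalty terms have variance $O(J^{-5/2})$. Since $\hat\tau\to\tau$ in probability,

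$$E(\hat\theta-\theta)^2=\frac1{I_J}+\frac{2E\dot\beta+E\beta^2}{I_J^2}+o(J^{-2}).$$

Assumption 3 gives $E\dot\beta=-\langle\beta,\ell_\nu\rangle$. The reciprocal risk is therefore

$$I_J+2\langle\beta,\ell_\nu\rangle-\|\beta\|^2+o(1).$$

The supremum of $2\langle\beta,\ell_\nu\rangle-\|\beta\|^2$ over $\mathcal M$ is $\mathcal J_\uparrow$, which proves the expansion.

**Stochastically slower populations.** For $\beta$ nondecreasing in $\tau$, put $\bar\beta=E[\beta\mid\theta]$. Stochastic monotonicity gives

$$\int\big(\beta(\theta,\tau)-\bar\beta(\theta)\big)\,\nu(\theta+\delta,\tau)\,d\theta\,d\tau\le0\qquad(\delta>0).$$

Letting $\delta\downarrow0$ yields $\langle\beta,\ \ell_\nu-E[\ell_\nu\mid\theta]\rangle=\langle\beta-\bar\beta,\ell_\nu\rangle\le0$. The projection of $\ell_\nu$ is therefore $E[\ell_\nu\mid\theta]$. The attaining rule can then use functions $\beta$ of $\theta$ alone, and it ignores length.

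For the normal prior, $\ell_\nu=-(\theta-\rho\tau)/(1-\rho^2)$. If $\rho\ge0$, this lies in $\mathcal M$ and has squared norm $1/(1-\rho^2)$. If $\rho\le0$, its projection is $-\theta$, which has squared norm $1$. ∎

### D.2 Proof of Proposition 2

Consider the following deviation. The developer adds $\delta(1,\rho)$ to its signal, if it has one, and adds $\varphi|\rho|\delta$ to every $X$. It then follows its original strategy.

Play now proceeds as for traits $\xi+\delta(1,\rho)$, except that the responses come from an ability lower by $\delta$. Label the outcome by these shifted traits. Its density relative to the original joint law is

$$\varrho=e^{\delta\theta-\delta^2/2}\prod_j\frac{P_{\theta-\delta}(R_j)}{P_\theta(R_j)} .$$

Optimality gives $E[\hat\theta(\varrho-1)]\le0$, whereas $E[\theta(\varrho-1)]=\delta$. By (S.5), $E(\varrho-1)^2\le\delta^2(1+I_J+o(1))$. Hence

$$\delta\le E\big[(\theta-\hat\theta)(\varrho-1)\big]\le\delta\Big((1+I_J+o(1))\,E(\hat\theta-\theta)^2\Big)^{1/2}.$$

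Let $\delta\downarrow0$. ∎

## Appendix E. Proof of Inequality (4)

The case $\kappa=0$ follows from Section 6.1 and (S.4). Otherwise put $Y=(a\theta+b+\kappa Z)/\sqrt{1-\kappa^2}$. Gaussian integration by parts gives

$$\dot V=E[G'(p)\dot p]=\frac a\kappa\,E[G(p)Z].$$

Applying the Cauchy–Schwarz inequality to each expression yields

$$\operatorname{Var}G(p)\ge\frac{\kappa^2\dot V^2}{a^2},\qquad E\big[p(1-p)G'(p)^2\big]\ge\frac{(1-\kappa^2)\dot V^2}{a^2\,E\iota(Y)} .$$

By (S.4),

$$E\iota(Y)\le\frac2\pi\Big(1+\frac{2(1-2/\pi)\kappa^2}{1-\kappa^2}\Big)^{-1/2}.$$

Adding the two variance bounds proves (4).

The right side of (4) is concave in $\kappa^2$ with zero derivative at $0$, so it is nonincreasing. It exceeds $1.5630$ at $|\kappa|=0.5$ and $1.5339$ at $|\kappa|=0.7$. Comparison with $\pi/2$ gives the stated percentages. ∎
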